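# Exact Sharpness Thresholds for Inexact Successive Quadratic Approximation Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex regularized problems, a sharpness condition with exponent θ > 1/4 is known to make the iterates of inexact successive quadratic approximation (ISQA) converge. We determine which exponents suffice when the smooth term is not convex, for ISQA with uniformly bounded, uniformly positive definite matrices and a fixed relative subproblem accuracy. Suppose the regularizer is the ℓ₁ norm, the smooth term has Hölder smoothness of order r > 2, and strict complementarity fails in k coordinates at a global solution. The critical exponent is then 1/ν, where ν = max{2, min{r, 4 − k}}. Above it, sharpness near the solution implies quadratic growth and the Polyak–Łojasiewicz inequality, and every run that clusters at the solution converges R-linearly. At θ = 1/ν, we construct a problem on which every run from an open set approaches the optimal value while its cluster points fill a circle. For infinitely differentiable data, the thresholds are thus 1/4, 1/3 and 1/2 for k = 0, k = 1 and k ≥ 2. The positive result extends to polyhedral regularizers and, with smoothness measured along the active manifold, to partly smooth regularizers at nondegenerate solutions.

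**Keywords** Regularized optimization · Inexact method · Sharpness · Manifold identification · Łojasiewicz inequality

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\Psi(x),\tag{1}$$
where $\nabla f$ is $L$-Lipschitz, $\Psi$ is convex, proper and closed, and the set $\Omega$ of global solutions is nonempty. We do not assume that $f$ is convex. We write $F^*$ for the optimal value and $\delta(x):=F(x)-F^*$. At an iterate $x^t$, ISQA approximately minimizes
$$Q_t(p):=\langle\nabla f(x^t),p\rangle+\tfrac12\langle p,H_tp\rangle+\Psi(x^t+p)-\Psi(x^t)\tag{2}$$
and searches along the resulting direction.

Lee [10] showed that, with the usual subproblem solvers, ISQA identifies the active manifold near a nondegenerate solution. To exploit this, he used the sharpness condition
$$\zeta\operatorname{dist}(x,\Omega)\le\delta(x)^\theta,\qquad \zeta>0,\quad\theta\in(0,1],\tag{3}$$
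in two ways. First, the iterates converge if $f$ is convex and (3) holds on a level set with $\theta>1/4$. Second, damped Newton steps on the manifold converge superlinearly if the restricted objective has a Lipschitz, positive semidefinite Hessian and is sharp with $\theta\ge3/8$.

Both results pair sharpness with a convexity assumption. The next example shows what can happen without one.

**Example 1** Let $a:\mathbb R^2\to[0,\infty)$ be smooth, and for $(u,y)\in\mathbb R^2\times\mathbb R$ put
$$F(u,y)=y^2\big(5y^2-12\,y\,a(u)+8\,a(u)^2\big).$$
Then $F\ge y^4/2$ and $\Omega=\{y=0\}$, so (3) holds with $\theta=1/4$ for every $a$. Wherever $a(u)>0$, however, $F(u,\cdot)$ has a second strict local minimizer $y=a(u)$, with value $a(u)^4$. Sharpness does not restrict the shape of this second valley.

We show that $1/4$ is exactly where this behavior begins for smooth problems, and we find the corresponding exponent under finite smoothness and under degeneracy. Let $r>2$ be the order of smoothness of $f$. For $\Psi=\|\cdot\|_1$ and $x^*\in\Omega$, let $k$ be the number of indices with $x_i^*=0$ and $|\nabla_if(x^*)|=1$. Define
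$$\nu=\nu(r,k):=\max\{2,\min\{r,4-k\}\}.$$
The threshold $1/\nu$ takes the following values.

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| $2<r\le3$ | $1/r$ | $1/r$ | $1/2$ |
| $3<r<4$ | $1/r$ | $1/3$ | $1/2$ |
| $4\le r\le\infty$ | $1/4$ | $1/3$ | $1/2$ |

If (3) holds near $x^*$ with $\theta>1/\nu$, then it also holds with $\theta=1/2$, and every run with cluster point $x^*$ converges R-linearly (Theorem 1). In particular, the range $\theta\ge3/8$ in the superlinear result of [10] contains only problems with quadratic growth on the manifold.

At $\theta=1/\nu$, convergence can fail from an open set of initial points, however the admissible matrices and inexact solutions are chosen (Theorem 3). Thus even quadratic growth does not make the proximal gradient method converge on an $\ell_1$-regularized $C^\infty$ problem. Our nondegenerate example has an active manifold of dimension three, which is the least possible for $C^\infty$ data (Theorem 2).

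The examples are nonconvex, so they do not show that the exponent in Lee's convex theorem is tight; see Remark 1.

### 1.1 Related Work

For convex functions, sharpness is equivalent to a Łojasiewicz subgradient inequality [3]. Without convexity, it is the subgradient inequality that drives convergence proofs [1, 2], and the issue is whether growth implies it.

The closest result we know is that of Rebjock and Boumal [16]. For $C^2$ functions, they prove that quadratic growth, the Polyak–Łojasiewicz inequality, the error bound and the Morse–Bott property are locally equivalent. For weakly convex functions, quadratic growth implies the Polyak–Łojasiewicz inequality if its constant dominates the weak convexity constant [15]; the easy case $\theta>1/2$ below rests on the same observation. We show how far below $1/2$ the exponent can be lowered, and how much degeneracy the implication tolerates.

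Davis, Drusvyatskiy and Jiang [6] obtain fast local convergence under quartic growth when the Hessian has constant rank on the solution set. Our quartic example violates that rank condition. Lee and Wright [12] prove superlinear convergence of proximal Newton-like methods under a Hölderian error bound, which is a hypothesis on a first-order residual rather than on objective values.

We borrow several ideas:

- The spiral in Section 4 is a version of the classical "Mexican hat" [5, 1]. That function is flat at its limit circle and has no Hölder growth there. What is new is its use as the floor of a second valley inside a sharp function.
- Order four is known to be special for nonnegative functions from the work of Fefferman and Phong [7].
- Passing a Łojasiewicz inequality from an identifiable manifold to the whole space is studied in [14].
- Comparing an inexact step with an exact proximal point appears in [4].

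### 1.2 Outline

Section 2 states the algorithm and its basic estimates. Section 3 proves the positive results, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Preliminaries

We write $\partial F=\nabla f+\partial\Psi$ and $\delta_t=\delta(x^t)$. Unnumbered constants $c,C>0$ may change from line to line. Since $\nabla f$ is Lipschitz and $\Psi$ is convex,
$$F(x')\ge F(x)+\langle w,x'-x\rangle-\tfrac L2\|x'-x\|^2\qquad\text{for all }w\in\partial F(x).\tag{4}$$

A function is *smooth of order* $r\in(2,\infty)$ if it has derivatives up to order $j=\lceil r\rceil-1$ and the $j$th derivative is locally Hölder with exponent $r-j$. Thus order 3 means a locally Lipschitz Hessian. Order $\infty$ means $C^\infty$.

Following [13], $\Psi$ is *partly smooth* at $x^*$ relative to $\mathcal M\ni x^*$ if $\partial\Psi(x^*)\neq\emptyset$ and the following hold:

1. Near $x^*$, $\mathcal M$ is a $C^2$ manifold and $\Psi|_{\mathcal M}$ is $C^2$.
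2. The affine hull of $\partial\Psi(x^*)$ is a translate of the normal space of $\mathcal M$ at $x^*$.
3. $\partial\Psi$ is continuous at $x^*$ along $\mathcal M$.

A solution $x^*$ is *nondegenerate* if $0\in\operatorname{relint}\partial F(x^*)$.

For polyhedral $\Psi$, we measure degeneracy as follows. Let $x^*\in\Omega$ and $v^*=-\nabla f(x^*)$. The polyhedron $\partial\Psi^*(v^*)=\arg\min(\Psi-\langle v^*,\cdot\rangle)$ contains $x^*$, and near $x^*$ it coincides with $x^*+K$ for a polyhedral cone $K$. The *index* of $x^*$ is
$$k:=\dim K-\dim(K\cap-K).$$
If $k=0$, then $K$ is a subspace. If $k=1$, it is a half-space of its span. For $\Psi=\|\cdot\|_1$, the index is the number defined in Section 1, and $k=0$ means that $x^*$ is nondegenerate.

**Lemma 1** *Let $x^*\in\Omega$. If $x^*$ is nondegenerate and $\Psi$ is partly smooth there, let $E=\mathcal M$. Alternatively, if $\Psi$ is polyhedral, let $E=x^*+K$. In either case there is $\epsilon>0$ such that $\|x-x^*\|\le\epsilon$ and $\operatorname{dist}(0,\partial F(x))\le\epsilon$ imply $x\in E$.*

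*Proof* The first case is the identification theorem of Hare and Lewis [8], in the form given in [10, Lemma 2]. For the second, $\Psi^*$ is polyhedral, so $\partial\Psi^*(v)\subset\partial\Psi^*(v^*)$ for all $v$ near $v^*$. If $w\in\partial F(x)$ is small and $x$ is near $x^*$, then $v=w-\nabla f(x)$ is near $v^*$ and $x\in\partial\Psi^*(v)$. ∎

### 2.1 Algorithmic Framework

Fix parameters $M\ge m>0$, $\eta\in[0,1)$ and $\gamma,\beta\in(0,1)$, and let $Q_t^*=\min_pQ_t(p)$. A *run* is any sequence generated by the following method [10, 11].

> **Algorithm 1 (ISQA).** Given $x^0\in\operatorname{dom}\Psi$, repeat for $t=0,1,\dots$:
> 1. Choose a symmetric $H_t$ with $mI\preceq H_t\preceq MI$.
> 2. Choose $p^t$ with $Q_t(p^t)\le(1-\eta)Q_t^*$.
> 3. Let $\alpha_t$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^t+\alpha p^t)\le F(x^t)+\gamma\alpha Q_t(p^t)$.
> 4. Set $x^{t+1}=x^t+\alpha_tp^t$.

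### 2.2 Basic Properties

An inexact iterate need not have a small subgradient, so we compare it with an exact proximal gradient point. For $x\in\operatorname{dom}\Psi$, let
$$\Delta(x):=-\min_p\big\{\langle\nabla f(x),p\rangle+\tfrac12\|p\|^2+\Psi(x+p)-\Psi(x)\big\},$$
and let $\bar x=x+\bar p$, where $\bar p$ is the minimizer. The map $x\mapsto\bar x$ is Lipschitz and fixes every solution. Strong convexity of the model, its optimality condition, and the Lipschitz continuity of $\nabla f$ give
$$\|\bar x-x\|^2\le2\Delta(x),\qquad \operatorname{dist}(0,\partial F(\bar x))\le(1+L)\sqrt{2\Delta(x)},\qquad |F(\bar x)-F(x)|\le(2+L)\Delta(x).\tag{5}$$

Part (a) of the next lemma is essentially in [11].

**Lemma 2** *There are $c_1,C_1>0$, depending only on $L$ and the parameters, such that every run satisfies the following.*

*(a)* $\delta_t-\delta_{t+1}\ge c_1\big(\Delta(x^t)+\|x^{t+1}-x^t\|^2\big)\ge2c_1\sqrt{\Delta(x^t)}\,\|x^{t+1}-x^t\|$.

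*(b) For all $x'$ and $w\in\partial F(x')$,*
$$\|x^{t+1}-x^t\|^2\le C_1\big(\max\{F(x^t)-F(x'),0\}+\|w\|^2+\|x^t-x'\|^2\big).$$

*(c) $\Delta(x^t)\to0$ and $\|x^{t+1}-x^t\|\to0$. Every cluster point $\hat x$ satisfies $0\in\partial F(\hat x)$ and $F(x^t)\to F(\hat x)$.*

*Proof* Let $M'=\max\{M,1\}$. Evaluating $Q_t$ at $\bar p/M'$ and using the convexity of $\Psi$ gives $-Q_t^*\ge\Delta(x^t)/M'$. By strong convexity, both $0$ and $p^t$ lie within $\sqrt{-2Q_t^*/m}$ of the minimizer of $Q_t$. Hence
$$\|p^t\|^2\le-\frac{8Q_t^*}m\le-\frac{8Q_t(p^t)}{m(1-\eta)}.\tag{6}$$
For $\alpha\in(0,1]$,
$$F(x^t+\alpha p^t)-F(x^t)\le\alpha Q_t(p^t)+\tfrac L2\alpha^2\|p^t\|^2.$$
So the line search accepts any trial value $\alpha\le(1-\gamma)m(1-\eta)/(4L)$. Thus $\alpha_t$ is bounded away from zero, and (a) follows.

For (b), let $v=w-\nabla f(x')\in\partial\Psi(x')$ and $\ell=\|x^t-x'\|$. The subgradient inequality for $\Psi$ gives
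$$Q_t(p)\ge\langle\nabla f(x^t)+v,p\rangle+\tfrac m2\|p\|^2-\big[\Psi(x^t)-\Psi(x')-\langle v,x^t-x'\rangle\big].$$
The bracket is at most $F(x^t)-F(x')+\|w\|\ell+L\ell^2/2$, and $\|\nabla f(x^t)+v\|\le\|w\|+L\ell$. Minimize over $p$ and apply (6).

The first two claims of (c) follow by summing (a). Along a subsequence with $x^t\to\hat x$, (5) shows that $\bar x^t\to\hat x$ with subgradients tending to zero. Closedness of $\partial\Psi$ gives $0\in\partial F(\hat x)$. Lower semicontinuity and (4) give $F(\bar x^t)\to F(\hat x)$ along the subsequence. Then (5) and monotonicity give $F(x^t)\to F(\hat x)$. ∎

The usual Łojasiewicz argument [1, 2] now applies to ISQA.

**Lemma 3** *Let $x^*\in\Omega$ and $\omega\in(0,1/2]$, and suppose that*
$$\delta(x)^{1-\omega}\le C\operatorname{dist}(0,\partial F(x))\qquad\text{for all }x\text{ near }x^*.\tag{7}$$
*Then (3) holds near $x^*$ with $\theta=\omega$, and every run with cluster point $x^*$ converges to $x^*$. If $\omega=1/2$, the convergence is R-linear.*

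*Proof* Applying (7) at $\bar x$ and using (5), we find $R>0$ such that
$$\delta(x)^{1-\omega}\le C\sqrt{\Delta(x)}\qquad\text{if }\|x-x^*\|\le R\text{ and }\Delta(x)\le1.\tag{8}$$
By Lemma 2(a), $\Delta(x^t)\le1$ whenever $\delta_t\le c_1$. If also $\|x^t-x^*\|\le R$, then (8), Lemma 2(a) and the concavity of $s\mapsto s^\omega$ give
$$\|x^{t+1}-x^t\|\le C(\delta_t^\omega-\delta_{t+1}^\omega).$$

Suppose $\|x^s-x^*\|\le R/2$ and $\delta_s$ is below a small fixed constant. By induction, all later iterates stay within $R$ of $x^*$, and the remaining path has length at most $C\delta_s^\omega$. By (8) and Lemma 2(c), its limit lies in $\Omega$.

Taking $s=0$ proves (3) at points near $x^*$ where $\delta$ is small. At the other points near $x^*$, it holds after decreasing $\zeta$. If $x^*$ is a cluster point, then $\delta_t\to0$ by Lemma 2(c), so a suitable $s$ exists and the run converges to $x^*$. If $\omega=1/2$, then for large $t$ we have $\delta_{t+1}\le(1-c)\delta_t$ and $\|x^t-x^*\|\le C\sqrt{\delta_t}$. ∎

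For $\omega=1/2$, (7) is the Polyak–Łojasiewicz inequality; see [9].

## 3 Convergence Above the Threshold

We begin with a smooth function on a space or a half-space. Two minimizers impose $4-k$ interpolation conditions on the line through them, so the function is very small between them. Sharpness then forces the solution set to be nearly convex. This lets us follow each normal direction for a fixed distance, which bounds the growth in that direction from below.

**Proposition 1** *Let $K=\mathbb R^d$ and $k=0$, or let $K$ be a closed half-space with $0$ on its boundary and $k=1$. Let $2<\nu\le4-k$, and let $g$ be smooth of order $\nu$ near $0$, with $g(0)=0$ and $g\ge0$ on $K$ near $0$. Let $Z$ be the set of zeros of $g$ in $K$ within a small closed ball about $0$. Suppose that*
$$\zeta\operatorname{dist}(y,Z)\le g(y)^\theta\qquad\text{for all }y\in K\text{ near }0,\tag{9}$$
*where $\theta>1/\nu$. Then there is $\mu>0$ such that, for all $y\in K\setminus Z$ near $0$ and every point $z\in Z$ nearest to $y$,*
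$$g(y)\ge\mu\|y-z\|^2,\qquad\Big\langle\nabla g(y),\frac{y-z}{\|y-z\|}\Big\rangle\ge\mu\sqrt{g(y)}.$$

*Proof* Put $\kappa=\nu\theta-1>0$. All points below lie in a small neighborhood of $0$, and all constants are uniform there.

*Step 1: chords of $Z$.* Let $z,z'\in Z$, $\ell=\|z'-z\|$, and $\chi(s)=g(z+s(z'-z))$. Let $P$ be the Taylor polynomial of $\chi$ at $0$ of degree $\lceil\nu\rceil-1\le3-k$. Then
$$|\chi-P|+|\chi'-P'|\le C\ell^\nu\quad\text{on }[-1,1].$$

We have $\chi(0)=\chi(1)=0$. If $k=0$, then also $\chi'(0)=\chi'(1)=0$. If $k=1$, at least one of these derivatives vanishes, because either an endpoint is interior to $K$ or the whole line lies in the boundary of $K$.

These $4-k$ Hermite data determine a polynomial of degree at most $3-k$. The data of $P$ are $O(\ell^\nu)$, so $|\chi|\le C\ell^\nu$ on $[-1,1]$. By (9),
$$\operatorname{dist}\big(z+s(z'-z),Z\big)\le C_2\ell^{1+\kappa}\qquad\text{if }|s|\le1\text{ and }z+s(z'-z)\in K.\tag{10}$$

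*Step 2: normal rays move away from $Z$.* Let $T_Z(z)$ be the tangent cone, consisting of all limits of $(z_i-z)/s_i$ with $z_i\in Z$ and $s_i\downarrow0$. Call a unit vector $e$ *normal* at $z$ if $\langle e,v\rangle\le0$ for all $v\in T_Z(z)$. We claim that there is $\ell_0>0$ such that every normal $e$ satisfies
$$\operatorname{dist}(z+se,Z)\ge s/2\qquad\text{for }0\le s\le\ell_0/2.\tag{11}$$

Take $z_0\in Z$ with $\|z_0-z\|\le\ell_0$. Let $z_{i+1}$ be a point of $Z$ nearest to $(z+z_i)/2$, and put $v_i=2^i(z_i-z)$. If $C_2\ell_0^\kappa\le1/4$, then (10) gives $\|z_{i+1}-z\|\le\frac34\|z_i-z\|$ and
$$\|v_{i+1}-v_i\|\le\epsilon_i\|v_i\|,\qquad\epsilon_i:=2C_2\ell_0^\kappa(3/4)^{i\kappa}.$$
Choose $\ell_0$ so small that $\prod_i(1+\epsilon_i)\le5/4$. Then $v_i$ converges to some $v\in T_Z(z)$ with $\|v-v_0\|\le\|v_0\|/4$. Consequently
$$\langle e,z_0-z\rangle\le\|z_0-z\|/4.$$
Now let $z_0$ be a point of $Z$ nearest to $z+se$. Then $\|z_0-z\|\le2s\le\ell_0$, so
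$$\|z+se-z_0\|\ge s-\langle e,z_0-z\rangle\ge s/2.$$
This proves (11).

*Step 3: a uniform bound on slope or curvature.* Let $y,z$ be as in the statement. Put $\ell=\|y-z\|$ and $e=(y-z)/\ell$, which is normal at $z$. Define
$$b=\langle\nabla g(z),e\rangle\ge0,\qquad h=\tfrac12\langle e,\nabla^2g(z)e\rangle.$$

If the ray $z+\mathbb R_+e$ lies in $K$, set $e'=e$. Otherwise $k=1$ and $e$ points out of $K$. Since $y\in K$, the point $z$ is then interior to $K$, so $b=0$. Moreover, (10) with $s=-1$ shows that $T_Z(z)=-T_Z(z)$. In this case $e'=-e$ is normal, and its ray lies in $K$.

In both cases, (9) and (11) give
$$g(z+se')\ge(\zeta s/2)^{1/\theta}\qquad\text{for }0\le s\le\ell_0/2.$$
If $\nu\le3$, Taylor's formula gives $g(z+se')\le bs+hs^2+Cs^\nu$. If $\nu>3$, then $K=\mathbb R^d$, and the odd terms cancel in
$$g(z+se')\le g(z+se')+g(z-se')\le2hs^2+Cs^\nu.$$
Since $1/\theta<\nu$, we can fix $s\in(0,\ell_0/2]$, independently of $y$, with $Cs^\nu\le\frac12(\zeta s/2)^{1/\theta}$. It follows that $\max\{b,h\}\ge c_2$ for a constant $c_2>0$.

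*Step 4: conclusion.* Uniformly as $y\to0$,
$$g(y)=b\ell+h\ell^2+o(\ell^2),\qquad\langle\nabla g(y),e\rangle=b+2h\ell+o(\ell),$$
and $h$ is bounded. Whether $b\ge c_2$ or $h\ge c_2$, for small $\ell$ we obtain
$$c\,\ell(b+\ell)\le g(y)\le C\ell(b+\ell),\qquad\langle\nabla g(y),e\rangle\ge c(b+\ell).$$
Since $b+\ell\ge\sqrt{\ell(b+\ell)}$, both assertions follow. ∎

Identification carries this result over to (1).

**Theorem 1** *Let $x^*\in\Omega$, and let (3) hold for all $x$ near $x^*$. Assume one of the following.*

*(a) $x^*$ is nondegenerate and $\Psi$ is partly smooth at $x^*$ relative to $\mathcal M$. For some $C^2$ parameterization $\phi$ of $\mathcal M$ with $\phi(0)=x^*$, the function $F\circ\phi$ is smooth of order $r>2$ near $0$. Finally, $\theta>1/\min\{r,4\}$.*

*(b) $\Psi$ is polyhedral, $x^*$ has index $k$, $f$ is smooth of order $r>2$ near $x^*$, and $\theta>1/\nu(r,k)$.*

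*(c) $\theta>1/2$.*

*Then the Polyak–Łojasiewicz inequality and quadratic growth hold near $x^*$. Every run with cluster point $x^*$ converges to $x^*$ R-linearly.*

*Proof* By Lemma 3, it suffices to prove (7) with $\omega=1/2$. Let $x$ be near $x^*$ and $w\in\partial F(x)$.

In case (c), put $\ell=\operatorname{dist}(x,\Omega)$. For small $\ell$, (3) gives $\delta(x)\ge L\ell^2$, while (4) gives $\delta(x)\le\|w\|\ell+L\ell^2/2$. Hence $\delta(x)\le4\|w\|^2/L$. This also settles (b) when $k\ge2$.

In case (a), put $K=\mathbb R^d$ with $d=\dim\mathcal M$, $k=0$ and $g=\delta\circ\phi$. In case (b) with $k\le1$, identify $\operatorname{span}K$ with $\mathbb R^d$, and put
$$\phi(y)=x^*+y,\qquad g(y)=f(x^*+y)-f(x^*)+\langle v^*,y\rangle.$$
In both cases, $g$ is smooth of order $\nu=\min\{r,4-k\}$ and equals $\delta\circ\phi$ on $K$ near $0$. By Lemma 1, all solutions near $x^*$ lie in the image of $K$ under $\phi$. Since $\phi$ is locally bi-Lipschitz, (3) implies (9), with another constant.

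Take $\epsilon$ from Lemma 1. If $\|w\|>\epsilon\ge\|x-x^*\|$, then (4) gives $\delta(x)\le C\|w\|$. So for every $\omega\in(0,1/2]$,
$$\delta(x)^{1-\omega}\le\max\{1,\delta(x)\}\le C\|w\|.\tag{12}$$
If $\|w\|\le\epsilon$, then $x=\phi(y)$ for some $y\in K$ near $0$. Applying (4) along the curve $s\mapsto\phi(y-se)$ gives
$$\langle\nabla g(y),e\rangle\le C\|w\|\tag{13}$$
for every unit vector $e$ such that $y-se\in K$ for small $s>0$. If $g(y)>0$, the direction in Proposition 1 has this property, so $\sqrt{\delta(x)}\le C\|w\|$. If $g(y)=0$, there is nothing to prove. ∎

We note three consequences.

*Identification.* In case (a), a run with cluster point $x^*$ satisfies $x^t\to x^*$ and $Q_t^*\to0$. For the subproblem solvers covered by [10, Theorem 2], every sufficiently late unit step therefore lands on $\mathcal M$, with no convexity of $f$.

*Superlinear convergence.* By Proposition 1 with $\nu=3$, a restricted objective with Lipschitz Hessian that is sharp with $\theta>1/3$ is also sharp with $\theta=1/2$. Lee proves order $1+\rho$ for every damping exponent $\rho\in(0,1]$ when $\theta=1/2$, but only a superlinear rate, with $\rho=0.69$, when $\theta\ge3/8$. Under his other hypotheses, the stronger conclusion thus holds for all $\theta>1/3$. The familiar example $|y|^3$ excludes $\theta=1/3$, since a damped Newton step at best halves $y$.

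*Łojasiewicz exponents.* By Lemma 3, in the settings (a) and (b), any exponent $1-\omega<1-1/\nu$ in (7) improves to $1/2$. At a nondegenerate solution with $C^\infty$ data, the best exponent therefore never lies in $(1/2,3/4)$.

**Remark 1** If $f$ is convex, then $\delta(x)\le\operatorname{dist}(0,\partial F(x))\operatorname{dist}(x,\Omega)$. So (3) implies (7) with $\omega=\min\{\theta,1/2\}$, as in [3], and Lemma 3 applies for every $\theta>0$. The number $1/4$ in [10] and the number $1/4$ here have different origins.

### 3.1 Manifolds of Dimension at Most Two

For $C^\infty$ data on a manifold of low dimension, there is no threshold for convergence.

**Theorem 2** *In the setting of Theorem 1(a), suppose that $r=\infty$ and $\dim\mathcal M\le2$, and allow any $\theta>0$. Then every run with cluster point $x^*$ converges to $x^*$.*

*Proof* As before, $g=\delta\circ\phi$ satisfies (9), and we work in a small closed ball about $0$. Call $z\in Z$ *regular* if $g^{1-\omega}\le C\|\nabla g\|$ near $z$ for some $C$ and some $\omega\in(0,1/2]$. By (12) and (13), inequality (7) then holds near $\phi(z)$. Let $S$ be the compact set of zeros in the ball that are not regular. It contains no interior point of $Z$.

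We first show that $g$ vanishes to finite order at each point of $S$. Fix an integer $N$ with $(N+1)\theta>1$. By equivalence of norms on polynomials, there is $\epsilon_N\in(0,1)$ with the following property. If $A\subset B(y,2s)$ and every point of $B(y,s)$ is within $\epsilon_Ns$ of $A$, then
$$\sup_{B(y,s)}|P|\le2\sup_A|P|\qquad\text{whenever }\deg P\le N.$$

Call $B(y,s)$ *filled* if each of its points is within $\epsilon_Ns$ of $Z$. Applying the inequality to the Taylor polynomial at $y$ gives $g\le Cs^{N+1}$ on a filled ball. By (9), each point of that ball is within $Cs^{(N+1)\theta}$ of $Z$, which is at most $\epsilon_Ns/2$ for small $s$. Thus $B(y,s/2)$ is filled too, and repeating the argument gives $y\in Z$.

If all derivatives of order at most $N$ vanish at $z$, then for small $s$, (9) shows that $B(y,s)$ is filled for every $y\in B(z,s)$. Hence $z$ is interior to $Z$, and $z\notin S$.

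Next we show that $S$ is totally disconnected. Otherwise it contains a compact connected set $\Sigma$ with more than one point. Let $j\ge2$ be the least order of vanishing on $\Sigma$, attained at $z$. All points of $\Sigma$ near $z$ have order exactly $j$. Some partial derivative of order $j-1$ vanishes on $\Sigma$ and has nonzero gradient at $z$. So near $z$, the set $\Sigma$ lies in a smooth hypersurface.

Every neighborhood of $z$ contains a connected subset of $\Sigma$ with more than one point. Therefore $d=2$, and $\Sigma$ contains a smooth arc on which the order is $j$. In coordinates where this arc lies in $\{y_2=0\}$, Taylor's formula gives $g=y_2^jb(y)$, with $b$ smooth and nonzero on the arc. Then $|\partial_2g|\ge cg^{1-1/j}$ nearby. So the inner points of the arc are regular, a contradiction.

If $0\notin S$, Lemma 3 finishes the proof. Otherwise, since $\phi(S)$ is compact and totally disconnected, $x^*$ has arbitrarily small open neighborhoods whose boundaries miss $\phi(S)$. A run that clusters at $x^*$ without converging enters and leaves one of them infinitely often. By Lemma 2(c), it has a cluster point $\hat x$ on the boundary, and $F(\hat x)=F^*$. By Lemma 1, $\hat x=\phi(z)$ for some $z\in Z$, and $z$ is regular. Lemma 3 gives $x^t\to\hat x\ne x^*$, a contradiction. ∎

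## 4 Nonconvergence at the Threshold

None of the strict inequalities on $\theta$ in Theorem 1 can be relaxed.

**Theorem 3** *Let $r\in(2,\infty]$, let $k\ge0$ be an integer, and put $\nu=\nu(r,k)$. There are an instance of (1), with $\Psi=\|\cdot\|_1$ and $f$ smooth of order $r$, and a circle $\Gamma\subset\Omega$ with the following properties.*

*(i) Condition (3) holds with $\theta=1/\nu$ on a level set $\{\delta\le\xi\}$ with $\xi>0$. Every point of $\Gamma$ has index $k$.*

*(ii) For every choice of $m,M,\eta,\gamma,\beta$, there is an open set $U$ whose closure contains $\Gamma$ such that every run started in $U$ satisfies $F(x^t)\to F^*$ and has $\Gamma$ as its set of cluster points.*

*For $k=0$, the instance has $n=3$.*

### 4.1 Construction

We first choose the cross-section of the two valleys, as in Example 1.

**Lemma 4** *There are an integer $j$, a set $I\subset\{1,\dots,j\}$ of size $k$, and a function $G$ on $\mathbb R^j\times\mathbb R$ that is smooth of order $r$ and positively homogeneous of degree $\nu$, with the following properties. Write $K=\{y:y_i\ge0\text{ for }i\in I\}$ and $g=G(\cdot,1)$.*

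*(G1) For some $z^0\in\{0,e_1\}$, all $y\in K$ and all $a\ge0$, we have $G(az^0,a)=0$ and $G(y,a)\ge c\|y-az^0\|^\nu$.*

*(G2) There are $\hat z\in K$ with $g(\hat z)>0$ and $\varrho>0$ such that, in $\{z\in K:\|z-\hat z\|\le\varrho\}$, the point $\hat z$ is the only minimizer of $g$ and the only solution of $0\in\nabla g(z)+N_K(z)$. Here $N_K$ denotes the normal cone.*

*Proof* *Case $k=0$.* Take $j=1$, $b=\nu/(\nu-2)$ and
$$G(y,a)=y^2q(y,a)^{(\nu-2)/2},\qquad q(y,a)=\big(y+b(a-y)\big)^2+b^2(a-y)^2.$$
The form $q$ is positive definite. So $G$ is $C^\infty$ away from the origin and, by homogeneity, smooth of order $\nu$. For $r\ge4$ it is the polynomial of Example 1. Since $q\ge y^2/2$, (G1) holds with $z^0=0$. Moreover $g(1)=1$ and
$$(\log g)'(1)=2+(\nu-2)(1-b)=0,\qquad(\log g)''(1)=-2+(\nu-2)(2b-1)=\nu>0.$$
Thus (G2) holds with $\hat z=1$.

*Case $k=1$, $r<3$.* Here $\nu=r$. Add $|y_2|^\nu$ to the preceding function of $(y_1,a)$, and take $I=\{2\}$, $z^0=0$ and $\hat z=(1,0)$.

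*Case $k=1$, $r\ge3$.* Here $\nu=3$. Take $j=1$, $I=\{1\}$ and
$$G(y,a)=y(2y^2-5ya+4a^2).$$
Then $G\ge\frac7{16}y^3$ for $y\ge0$, $g(1)=1$, and $g'(z)=2(z-1)(3z-2)$. Take $z^0=0$ and $\hat z=1$.

*Case $k\ge2$.* Here $\nu=2$. Take $j=k$, $I=\{1,\dots,k\}$ and
$$G(y,a)=(y_1+y_2-a)^2+4y_1y_2+\sum_{i\ge2}y_i^2.$$
On $K$ we have $G\ge\frac13\|y-ae_1\|^2$, so (G1) holds with $z^0=e_1$. At $\hat z=e_2/2$ we have $g=1/2$ and $\partial_1g=1>0$. On the hyperplane $z_1=0$, the function $g$ is strongly convex with minimizer $\hat z$. These facts give (G2). ∎

Since $\nabla G(0,0)=0$, we can fix $\epsilon\in(0,1)$ such that
$$|\partial G/\partial y_i|\le1\quad\text{on }[-2\epsilon,2\epsilon]^j\times[0,\epsilon]\qquad\text{for all }i.\tag{14}$$
Let $\sigma:\mathbb R\to[-2\epsilon,2\epsilon]$ be $C^\infty$, with $\sigma(s)=s$ on $[-\epsilon,\epsilon]$, $0\le\sigma'\le1$, and $\sigma'$ compactly supported. We apply $\sigma$ to vectors coordinatewise.

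Next we define the spiral. Let $W$ be a $2\pi$-periodic $C^\infty$ function with $W(\psi)=\psi+\psi^2$ for $|\psi|\le1$. Let $\chi\ge0$ be a $C^\infty$ cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $u\in\mathbb R^2$, set $a(u)=0$ if $\|u\|\le1$, and otherwise
$$a(u)=a_0\,\chi(\|u\|)\,e^{-s+W(s-\tau)},\qquad\text{where }u=(1+1/s)(\cos\tau,\sin\tau),\quad s>0.$$
As $\|u\|\downarrow1$, each derivative of $a$ is bounded by $e^{-s}$ times a polynomial in $s$. So $a$ is $C^\infty$ with compact support. Choose $a_0>0$ so that $a\le\epsilon/2$.

Let $n=j+2$, and write $x=(u,y)+x^{\rm c}$, where $x^{\rm c}$ has entry $0$ in the positions of $y_i$ for $i\in I$ and entry $4$ elsewhere. Define
$$f(x)=G\big(\sigma(y),a(u)\big)-\sum_{i=1}^nx_i.$$
This function is smooth of order $r$ and has a bounded Hessian. With $\Psi=\|\cdot\|_1$ and $x_-=\max\{-x,0\}$,
$$F(x)=G\big(\sigma(y),a(u)\big)+2\|x_-\|_1.$$
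Finally, let $\Gamma$ be the set of points with $\|u\|=1$ and $y=0$.

### 4.2 Proof of Theorem 3

*Proof of (i).* Let $\Pi$ be the projection onto $K$. By (14) and (G1),
$$F(x)\ge G\big(\sigma(\Pi y),a(u)\big)+\|x_-\|_1\ge c\|\sigma(\Pi y)-a(u)z^0\|^\nu+\|x_-\|_1.\tag{15}$$
Also $F=0$ whenever $u_1,u_2\ge-4$ and $y=a(u)z^0$. Hence $F^*=0$ and $\Gamma\subset\Omega$.

If $F(x)$ is small, (15) gives $\sigma(\Pi y)\in(-\epsilon,\epsilon)^j$, so $\sigma(\Pi y)=\Pi y$. It follows that $\|y-a(u)z^0\|\le CF(x)^{1/\nu}$, and $u$ is within $F(x)$ of $[-4,\infty)^2$. As $a$ is Lipschitz, $\operatorname{dist}(x,\Omega)\le CF(x)^{1/\nu}$.

On $\Gamma$, every entry of $\nabla f$ equals $-1$, and the zero coordinates of $x$ are exactly the $y_i$ with $i\in I$. So the index is $k$.

*Proof of (ii).* We introduce coordinates along the second valley and show that no run can climb out of it.

*Step 1: coordinates.* For $\tau>\tau_1$, $|\psi|<1$ and $\|z-\hat z\|<\varrho$, with $\tau_1$ large, put
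$$s=\tau+\psi,\qquad u=(1+1/s)(\cos\tau,\sin\tau),\qquad y=a(u)z.$$
The point $u$ determines $s$, and it determines $\tau$ because $|s-\tau|<1<\pi$. So $(\tau,\psi,z)$ are smooth coordinates on an open set $T\subset\mathbb R^n$. On $T$ we have $\sigma(y)=y$ and
$$a=a_0e^{-\tau+\psi^2},\qquad F=a^\nu g(z)+2\|y-\Pi y\|_1.$$

The vector $\nabla\tau$ is tangential with norm $1/\|u\|$, and $\nabla s$ is radial with norm $s^2$. Thus $\nabla\tau$ and $\nabla\psi$ are linearly independent, and
$$\|\nabla\tau\|\le1,\qquad s^2\le\|\nabla\psi\|\le s^2+1,\qquad\|\nabla z\|\le Ce^\tau.\tag{16}$$
The subgradients $w=(w^u,w^y)$ of $F$ on $T$ are given by
$$\begin{aligned}w^u&=a^\nu\big(\nu g(z)-\langle z,\nabla g(z)\rangle\big)\,(-\nabla\tau+2\psi\nabla\psi),\\ w^y&\in a^{\nu-1}\nabla g(z)+\partial\big(2\|y-\Pi y\|_1\big).\end{aligned}\tag{17}$$
If $z\notin K$, then $\|w^y\|\ge1$ by (14). If $z\in K$, the last subdifferential is contained in $N_K(z)$. Also $\langle\hat z,\nabla g(\hat z)\rangle=0$, because $K$ is a cone.

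Hence $w^y=0$ forces $z=\hat z$ by (G2), and then $w^u\ne0$. So *$T$ contains no critical point of $F$.*

*Step 2: height above the valley floor.* Define
$$h(\tau)=a_0^\nu g(\hat z)e^{-\nu\tau},\qquad V=\log\big(F/h(\tau)\big).$$
The first inequality in (15), together with $a\le1$, gives
$$V\ge\nu\psi^2+\log\frac{g(\Pi z)+\|z-\Pi z\|_1}{g(\hat z)}.\tag{18}$$
By (G2), the right side is continuous and nonnegative for $|\psi|\le1$ and $\|z-\hat z\|\le\varrho$, and it vanishes only at $(0,\hat z)$. Thus $V\ge0$, and $V\to0$ forces $(\psi,z)\to(0,\hat z)$, uniformly in $\tau$. Fix $V_0>0$ such that $V\le V_0$ implies $|\psi|\le1/2$ and $\|z-\hat z\|\le\varrho/2$.

There is $c_0\in(0,1)$ such that
$$x\in T,\quad V(x)\le V_0,\quad\tau(x)\ge\tau_1+2\quad\Longrightarrow\quad\overline B\big(x,c_0e^{-\tau(x)}\big)\subset T.\tag{19}$$
Indeed, by (16), along a segment of that length starting at $x$, the coordinates stay in a compact subset of their domain. So the segment cannot leave $T$. On this ball, $\tau$ is 1-Lipschitz.

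*Step 3: steps near the floor are short.* Fix the parameters of the algorithm. Let $x^t\in T$ have coordinates $(\tau,\psi,z)$, and let $x'$ have coordinates $(\tau,\psi,\hat z)$. Since $F(x')\ge h(\tau)$ and $\nu\ge2$,
$$F(x^t)-F(x')\le C\big(e^{V(x^t)}-1\big)e^{-2\tau},\qquad\|x^t-x'\|\le C\|z-\hat z\|e^{-\tau}.$$
By (G2) and (14), we can choose $w^y=0$ in (17) at $x'$. This subgradient has norm at most $C\tau^2e^{-\nu\tau}=o(e^{-\tau})$. Lemma 2(b) and (18) therefore give $V_1\in(0,V_0]$ and $\tau_2\ge\tau_1+2$ such that
$$V(x^t)\le V_1,\quad\tau(x^t)\ge\tau_2\quad\Longrightarrow\quad\|x^{t+1}-x^t\|\le c_0e^{-\tau(x^t)}.\tag{20}$$

*Step 4: a small model decrease occurs only near the floor.* Put $\Lambda=\nu/(2c_1)$. We claim that, after increasing $\tau_2$, every $x\in T$ satisfies
$$V(x)\le V_1,\quad\tau(x)\ge\tau_2,\quad\sqrt{\Delta(x)}\le\Lambda F(x)\quad\Longrightarrow\quad V(x)\le V_1/2.\tag{21}$$
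It suffices to show that $V(x)\to0$ along every sequence of points satisfying the hypotheses with $\tau(x)\to\infty$.

Along such a sequence, $F(x)=O(e^{-\nu\tau(x)})$. By (5) and (19), eventually $\bar x\in T$. Moreover $F(\bar x)/F(x)\to1$ and $\tau(\bar x)-\tau(x)\to0$. Hence $V(\bar x)-V(x)\to0$.

Let $a,\psi,z$ now refer to $\bar x$. By (5), there is $w\in\partial F(\bar x)$ with $\|w\|=O(a^\nu)$. The second line of (17) shows that eventually $z\in K$ and
$$\operatorname{dist}\big(0,\nabla g(z)+N_K(z)\big)=O(a).$$
The graph of $N_K$ is closed, so (G2) gives $z\to\hat z$. The factor $\nu g(z)-\langle z,\nabla g(z)\rangle$ then tends to $\nu g(\hat z)>0$. So the first line of (17) shows that $-\nabla\tau+2\psi\nabla\psi$ is bounded, and (16) gives $\psi\to0$. Therefore
$$V(\bar x)=\nu\psi^2+\log\big(g(z)/g(\hat z)\big)\to0,$$
which proves (21).

*Step 5: an invariant open set.* Increase $\tau_2$ so that $\nu c_0e^{-\tau_2}<V_1/2$, and put
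$$U=\{x\in T:\ V(x)<V_1,\ F(x)<h(\tau_2)\}.$$
This set is open. It contains all points with coordinates $(\tau,0,\hat z)$ and $\tau>\tau_2$, so its closure contains $\Gamma$. Since $V\ge0$, every point of $U$ has $\tau>\tau_2$.

Let $x^t\in U$ and $\ell=\|x^{t+1}-x^t\|$. By (19) and (20), $x^{t+1}\in T$ and $|\tau(x^{t+1})-\tau(x^t)|\le\ell$. Lemma 2(a) gives
$$V(x^{t+1})-V(x^t)\le\log\frac{F(x^{t+1})}{F(x^t)}+\nu\ell\le\Big(\nu-\frac{2c_1\sqrt{\Delta(x^t)}}{F(x^t)}\Big)\ell.$$
If $\sqrt{\Delta(x^t)}\ge\Lambda F(x^t)$, then $V$ does not increase. Otherwise, (20) and (21) give $V(x^{t+1})\le V_1/2+\nu\ell<V_1$. Since $F$ does not increase either, $x^{t+1}\in U$.

*Step 6: the cluster points.* Consider a run started in $U$. If $\tau(x^t)$ had a bounded subsequence, then, because $V<V_0$ on $U$, the run would have a cluster point in $T$. That point would be critical by Lemma 2(c), contrary to Step 1.

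Hence $\tau(x^t)\to\infty$. It follows that $F(x^t)\le e^{V_1}h(\tau(x^t))\to0$, $\|u^t\|\to1$ and $y^t\to0$. The increments of $\tau(x^t)$ tend to zero, so every angle is a cluster point of $\tau(x^t)$ modulo $2\pi$. The set of cluster points of the run is therefore $\Gamma$. ∎

**Remark 2** For $k=0$, the same proof applies to $f=G(\sigma(y),a(u))$ with $\Psi=0$. So there is a $C^\infty$ function on $\mathbb R^3$ with quartic growth near a plane of minimizers on which gradient descent fails to converge from an open set. For $k=2$, the objective has quadratic growth and every solution has $y_2=0$. Yet if we take $\varrho<1/2$, every iterate of every run from $U$ has $y_2>0$. These runs approach the optimal value without ever having the support of a solution.

## 5 Conclusions

For $\ell_1$-regularized problems with a nonconvex smooth term of order $r>2$, sharpness guarantees convergence of ISQA to an optimal cluster point of index $k$ exactly when $\theta>1/\nu(r,k)$. In that range, sharpness already implies quadratic growth, and the convergence is linear. Nondegeneracy, usually imposed to identify the active manifold, thus also determines how much a growth condition says about subgradients.

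The counterexamples concern uniformly bounded, uniformly positive definite matrices. They do not cover the Newton stage of [10], whose damping tends to zero. We have also not determined the thresholds at degenerate solutions for particular nonpolyhedral regularizers, such as the nuclear norm.
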